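# Density estimation by successive projections: a nearly optimal order, and the exact price of greediness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier proposed to estimate a density by projecting successively on confidence regions attached to one-dimensional models. We determine how much the order of these projections matters for an arbitrary dictionary of unit vectors, when the regions have a common width. We first give a forward–backward order that satisfies the $\ell_1$ oracle inequality of the Lasso, up to a logarithmic factor. On the symmetric convex hull of a bounded dictionary of polynomial size, it reaches the optimal rate $N^{-1/2}$ up to logarithms. We then find the exact worst-case exponent of the greedy order, for every shrinkage factor $s\in(0,1]$, as the value of an extremal problem on positive semidefinite kernels. The rate is $N^{-0.267\ldots}$ for $s=1$. No choice of the shrinkage, the width or the stopping rule makes the worst case better than $N^{-13/31}$. We also obtain the worst-case exponent of matching pursuit with shrinkage. The exponent of Nelson and Temlyakov is sharp for $s\ge 4/5$, and is not sharp for $s\le 1/2$.

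## 1. Introduction: the density estimation setting

Let $(\mathcal X,\mathcal B,\lambda)$ be a $\sigma$-finite measure space, and let $X_1,\dots,X_N$ be independent observations with density $f\in\mathcal L^2(\lambda)$. The loss of an estimator $\hat f$ is $\|\hat f-f\|^2$. We fix a dictionary of features $f_1,\dots,f_m$ with $\|f_k\|=1$, and assume nothing about their correlations. We write
$$f_\alpha=\sum_k\alpha_kf_k,\qquad \mathcal A=\{f_\alpha:\ |\alpha|_1\le1\}.$$

In [1], Alquier attaches a confidence region to each feature and, starting from $0$, projects on one region after another. When all the regions contain $f$, no projection can increase the loss, whatever the order. He suggests a greedy order, but proves rates only for orthonormal dictionaries, where the order plays no role. The method is intended for redundant dictionaries, such as families of kernels, so one would like to know what it achieves there.

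Take as a benchmark all dictionaries with $m\le N^3$ and $|f_k|\le1$, and all densities in $\mathcal A$. No estimator does better than $N^{-1/2}$ on this class, by Assouad's lemma applied to $\sqrt N$ orthonormal features. The worst-case losses, with high probability and up to factors $N^{o(1)}$, are as follows.

| Procedure | Worst-case loss |
|---|---|
| Projection on the intersection of the regions (the Lasso; known) | $N^{-1/2}$ |
| Successive projections, forward–backward order | $N^{-1/2}$ |
| Successive projections, greedy order | $N^{-0.267\ldots}$ |
| Greedy order, steps multiplied by $s\in(0,1]$ | $N^{-\kappa_s/2}$, with $\kappa_s/2\le13/31$ |

The lower bound in the last line also covers $L_2$-boosting with any learning rate and any stopping rule. In this model, small steps and early stopping therefore cannot replace an $\ell_1$ penalty.

In Section 2 we describe the forward–backward order and prove its oracle inequality. In Section 3 we determine the exponent $\kappa_s$. In Section 4 we compute or bound it explicitly.

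## 2. Estimation method

### 2.1. The confidence regions

Put $\hat\alpha_k=\frac1N\sum_if_k(X_i)$. For a half-width $\delta\ge0$, define
$$\mathcal{CR}_k=\{g\in\mathcal L^2:\ |\langle g,f_k\rangle-\hat\alpha_k|\le\delta\},\qquad \mathcal E=\Big\{f\in\bigcap_k\mathcal{CR}_k\Big\}.$$
In [1] the width may depend on $k$. We use a common width throughout.

If $|f_k|\le1$, Hoeffding's inequality gives $P^{\otimes N}(\mathcal E)\ge1-\varepsilon$ for $\delta=\sqrt{2\log(2m/\varepsilon)/N}$. Under the hypotheses of [1, Theorem 2.1], one can instead take the largest of the widths given there. Our upper bounds are deterministic on $\mathcal E$, so they apply to both choices.

The projection of $g$ on $\mathcal{CR}_k$ is $g+\tau_k(g)f_k$, where
$$z_k(g)=\hat\alpha_k-\langle g,f_k\rangle,\qquad \tau_k(g)=\operatorname{sign}(z_k(g))\,(|z_k(g)|-\delta)_+ .$$
On $\mathcal E$ we have $|z_k-\langle f-g,f_k\rangle|\le\delta$. It follows that
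$$|\langle f-g,f_k\rangle-\tau_k|\le2\delta,\qquad \tau_k\langle f-g,f_k\rangle\ge\tau_k^2, \tag{2.1}$$
and hence, for $0<s\le1$,
$$\|g+s\tau_kf_k-f\|^2\le\|g-f\|^2-s(2-s)\tau_k^2. \tag{2.2}$$

### 2.2. The selection algorithm

We keep track of the coefficients $a$ of the current estimate $g=f_a$, starting from $a=0$. A feature is *active* once it has been used. Put $w_k=2$ for active features and $w_k=1$ for the others. While $\max_k|\tau_k(g)|>\delta$, we make one of the following steps.

- **Backward step.** If some $k$ satisfies $|\tau_k|>\delta$ and $|a_k+\tau_k|\le|a_k|$, project on $\mathcal{CR}_k$ for any such $k$.
- **Forward step.** Otherwise, project on $\mathcal{CR}_k$ for a $k$ that maximizes $w_k\tau_k^2$.

Let $\hat f$ be the final estimate. Every step is an exact projection, so this is an instance of the generic algorithm of [1].

**Theorem 2.1.** *Let $\delta>0$. For every dictionary, on the event $\mathcal E$, each step decreases the loss, the algorithm stops after at most $2\|f\|^2/\delta^2$ steps, and*
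$$\|\hat f-f\|^2\le\inf_{\alpha\in\mathbb R^m}\Big\{\|f_\alpha-f\|^2+6\delta\Big(1+6\log_+\frac{\|f\|}{\delta}\Big)|\alpha|_1\Big\}.$$

On the benchmark class, the choice $\varepsilon=1/N$ gives a loss of order at most $(\log N)^{3/2}N^{-1/2}$. The proof closes this section.

### 2.3. Remarks

The projection of $0$ on $\bigcap_k\mathcal{CR}_k$ is an $\ell_1$-penalized estimator [1, 5]. It satisfies the same inequality with remainder $4\delta|\alpha|_1$. Orthogonal and relaxed greedy algorithms also reach this rate [3, 10], but they modify many coefficients at once.

Alquier [2], referring to [10], observes that his greedy algorithm can be much worse than the Lasso. He also notes that the relaxed version loses both the interpretation by confidence regions and the decrease of the loss at each step. Theorem 2.1 keeps both properties.

Backward moves are a classical device in variable selection; see [15]. The recursion on $1/x$ below is the usual one for greedy algorithms [6]. We do not know whether the extra logarithm is necessary.

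### 2.4. Proof of the theorem

Each step has $\tau_k^2>\delta^2/2$, so (2.2) gives the first two assertions.

Fix $\alpha$, and put $b=|\alpha|_1$ and $\Delta=\|g-f\|^2-\|f_\alpha-f\|^2$. The quantity $\Delta$ decreases along the algorithm, and its initial value is at most $2b\|f\|$. We may therefore assume $b>0$. By (2.1),
$$\Delta\le2\langle f-g,f_\alpha-g\rangle\le2\sum_k(\alpha_k-a_k)\tau_k+4\delta(b+|a|_1). \tag{2.3}$$

Let $n$ be the number of active features, and put $\mu^2=\max_kw_k\tau_k^2$. Before a forward step, each $k$ satisfies $a_k\tau_k\ge0$, or $|\tau_k|\le\delta$, or $2|a_k|<|\tau_k|$. Hence $-2a_k\tau_k\le2\delta|a_k|+\mu^2/2$ for active $k$, while $a_k=0$ for the others. So before a forward step,
$$\Delta\le2b\mu+n\mu^2/2+4\delta b+6\delta|a|_1. \tag{2.4}$$

Put $L=6b\log_+(\|f\|/\delta)$ and $x=\Delta-4\delta b-6\delta L$. We must show that the final value of $x$ is at most $2\delta b$. Suppose it is not. Then $x>2\delta b$ throughout, and the initial value satisfies $x_0\le2b\|f\|$. We prove by induction that
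$$nx\le16b^2,\qquad |a|_1\le6b\log(x_0/x). \tag{2.5}$$
The second inequality implies $|a|_1\le L$.

Both inequalities hold initially, and a backward step preserves them. Before a forward step, (2.4) and (2.5) give $x\le2b\mu+8b^2\mu^2/x$, so $\mu\ge x/(4b)$. Let $\tau$ be the step, and let $x'\le x-\tau^2$ be the new value of $x$.

If the feature is new, then $|\tau|=\mu$ and
$$\frac1{x'}\ge\frac1x+\frac{\mu^2}{x^2}\ge\frac{n+1}{16b^2}.$$
If it is already active, $n$ does not change. In both cases $|\tau|\ge\mu/\sqrt2\ge x/(6b)$, so that
$$|\tau|\le 6b\,\tau^2/x\le6b\log(x/x').$$
This proves (2.5).

At the end $\max_k|\tau_k|\le\delta$, so (2.3) gives $\Delta\le6\delta(b+L)$. This means $x\le2\delta b$, a contradiction. ∎

## 3. Rates of convergence of the greedy order

### 3.1. The algorithm and an extremal problem

Let $0<s\le1$. The *greedy algorithm with shrinkage $s$* is
$$g_0=0,\qquad g_{n+1}=g_n+s\,\tau_{k(n)}(g_n)f_{k(n)},\qquad k(n)\in\arg\max_k|z_k(g_n)|,$$
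with ties broken arbitrarily. For $s=1$ this is the order proposed in [1]. For $\delta=0$ it is $L_2$-boosting with learning rate $s$ [8, 4], applied to the contrast $\|g\|^2-\frac2N\sum_ig(X_i)$.

**Definition 3.1.** Let $\gamma>0$ and $0<q\le2$. The pair $(\gamma,q)$ is *admissible* if there is a symmetric positive semidefinite kernel $K$ on $(0,\infty)^2$ such that:

1. $K(1,1)=1$, and $K(\theta x,\theta y)=\theta^{-\gamma}K(x,y)$ for all $\theta>0$;
2. the function $\varphi(x)=K(x,1)$, extended by $\varphi(0)=0$, is $(\gamma/q)$-Lipschitz on $[0,\infty)$.

We put
$$\Gamma(q)=\inf\{\gamma:(\gamma,q)\text{ is admissible}\},\qquad\gamma_s=\Gamma(2-s),\qquad\kappa_s=\frac{\gamma_s}{1+\gamma_s}.$$

Write $K(x,y)=\langle R(x),R(y)\rangle$ for a curve $R$ in a Hilbert space, and set $R(0)=0$. Then
$$\|R(t)\|^2=t^{-\gamma},\qquad|\langle R(t),R(x)-R(y)\rangle|\le\frac\gamma q\,t^{-\gamma-1}|x-y|. \tag{3.1}$$
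The curve stands for the residual of the algorithm, and $t$ for the total length of its steps.

Section 4 shows that $(26/5,2)$ is admissible with a $C^2$ kernel. Hence $\Gamma(q)\le26/5$ for all $q$.

**Theorem 3.2.** *Let $0<s\le1$.*

*(i) Let $0<\kappa<\kappa_s$. There is $C=C(s,\kappa)$ with the following property. For every dictionary, every density $f\in\mathcal A$ and every $\delta>0$, on the event $\mathcal E$,*
$$\|g_n-f\|^2\le C\delta^\kappa$$
*from the first index at which $\max_k|\tau_k(g_n)|\le\delta$ onwards.*

*(ii) Let $\kappa_s<\kappa<1$. There are $c>0$ and $N_0$, depending on $(s,\kappa)$, with the following property. For all $N\ge N_0$ and $0\le\delta\le c$, there are a dictionary on $\mathbb R$, with $m\le N^3$ and $|f_k|\le1$, and a density $f\in\mathcal A$, such that*
$$P^{\otimes N}\Big\{\inf_{n\ge0}\|g_n-f\|^2\ge c\max(\delta,N^{-1/2})^\kappa\Big\}\ge1-e^{-N/128}.$$

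*(iii) The conclusion of (ii) holds for $\kappa=26/31$ with absolute constants $c$ and $N_0$, so that $s$ may depend on $N$. For given $N$ and $\delta$, one example and one event serve for all $s\le N^{-2}$.*

The last assertion covers every limit of the iterates as $s\to0$, that is, infinitesimal forward stagewise fitting.

For a finite symmetric set $\mathcal D$ of unit vectors in a Hilbert space, write $J(r)=\max_{u\in\mathcal D}\langle r,u\rangle$. When the $\hat\alpha_k$ have no error, the residuals $r_n=f-g_n$ follow the recursion
$$r_{n+1}=r_n-s\,(J(r_n)-\delta)_+\,u_n,\qquad u_n\in\mathcal D,\quad\langle r_n,u_n\rangle=J(r_n). \tag{3.2}$$
For $\delta=0$ this is matching pursuit with shrinkage. In that case, let $e_n(s)$ be the supremum of $\|r_n\|$ over all $\mathcal D$ and all $r_0\in\operatorname{conv}\mathcal D$.

**Corollary 3.3.** *For every $s\in(0,1]$,*
$$e_n(s)=n^{-\frac{\gamma_s}{2(2+\gamma_s)}+o(1)}.$$
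*Moreover $e_n(s)\ge c\,(1+sn)^{-13/36}$ for an absolute constant $c>0$.*

### 3.2. Remarks on earlier results

For $s=1$ and no noise, DeVore and Temlyakov [6] proved the upper bound $n^{-1/6}$, and Sil'nichenko [14] reached $n^{-0.182\ldots}$. After a lower bound of Livshits [12], Klusowski and Siegel [11] showed that this exponent is sharp. The case $s=1$ of the exponent in Corollary 3.3 is thus known, and we give a different proof of it. The plan of building a dictionary around a prescribed, approximately self-similar trajectory comes from [11, 12].

Nelson and Temlyakov [13] extended the upper bound to $s<1$. Their exponent tends to $0.305\ldots$ as $s\to0$. To our knowledge, it was not known whether their bound is sharp, nor whether the true exponent tends to $1/2$. The second question matters in statistics because forward stagewise paths often resemble Lasso paths [9].

Treating the Gram matrix of a trajectory as the unknown is also the idea of performance estimation in optimization [7].

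### 3.3. Proof of the theorem

We use three lemmas. The first concerns admissible pairs. The second obtains a kernel from slow trajectories, and the third obtains a slow trajectory from a kernel.

**Lemma 3.4.** *(a) The infimum $\Gamma(q)$ is attained. The function $\Gamma$ is nondecreasing and left-continuous.*

*(b) If $q<2$ and $\gamma>\Gamma(q)$, then $(\gamma,q')$ is admissible with a $C^2$ kernel for some $q'>q$.*

*Proof.* (a) Admissibility is preserved when $q$ decreases. It forces $\gamma\ge q$, since $\varphi(1)-\varphi(0)=1$. The kernels satisfy $|K(x,y)|\le(xy)^{-\gamma/2}$, and all the conditions pass to pointwise limits. By Tychonoff's theorem, the admissible pairs form a closed subset of $(0,\infty)\times(0,2]$. The assertions follow.

(b) Let $R$ be a curve for $(\gamma_*,q)$, where $\gamma_*=\Gamma(q)$, and put $j=\gamma_*/q$. We send the curve to $0$ along a straight line after time $1$:
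$$\big(R^*(t),G(t)\big)=\begin{cases}\big(R(t),\ jt^{-\gamma_*-1}\big),&t\le1,\\ (1-j(t-1))_+\cdot\big(R(1),\ j\big),&t\ge1.\end{cases}$$
The map $x\mapsto\langle R^*(t),R^*(x)\rangle$ is $G(t)$-Lipschitz on $[0,\infty)$. For $t\le1$ this follows from (3.1) and from $|\langle R(t),R(1)\rangle|\le t^{-\gamma_*/2}\le t^{-\gamma_*-1}$. For $t\ge1$ it follows from the case $t=1$.

The function $E=\|R^*\|^2$ satisfies $-E'=qG$ on $(0,1)$ and $-E'=2G$ on $(1,\infty)$. Define
$$K'(x,y)=\int_0^\infty\langle R^*(xt),R^*(yt)\rangle\,t^{\gamma-1}dt.$$
This kernel is finite because $\gamma>\gamma_*$. It is positive semidefinite and homogeneous of degree $-\gamma$. The function $K'(\cdot,1)$ vanishes at $0$, and its Lipschitz constant is at most
$$\int_0^\infty G(t)t^\gamma dt<\frac1q\int_0^\infty(-E'(t))\,t^\gamma dt=\frac\gamma qK'(1,1).$$

Finally, replace $K'(x,y)$ by the average of $K'(xx',yy')$, where $x'$ and $y'$ are independent with the same smooth density supported near $1$. The new kernel is smooth. The strict inequality persists if the support is small enough. It remains to normalize. ∎

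**Lemma 3.5.** *Let $0<q<2$ and $0<\gamma<\Gamma(q)$. Let $r_0\in\operatorname{conv}\mathcal D$ and $r_{n+1}=r_n-\tau_nu_n$, where $u_n\in\mathcal D$, $0<\tau_n\le1$ and*
$$\|r_n\|^2-\|r_{n+1}\|^2\ge q\,\tau_nJ(r_n). \tag{3.3}$$
*Put $t_n=1+\tau_0+\dots+\tau_{n-1}$. Then $\|r_n\|^2\le Ct_n^{-\gamma}$, where $C$ depends only on $q$ and $\gamma$.*

*Proof.* Call such a sequence a descent. Since $r_n\in t_n\operatorname{conv}\mathcal D$,
$$\|r_n\|^2\le t_nJ(r_n). \tag{3.4}$$
It suffices to treat finite descents. We prolong each of them by choosing $u_n$ with $\langle r_n,u_n\rangle=J(r_n)$ and $\tau_n=\min(1,2-q)J(r_n)$. This preserves (3.3).

Set $r(t)=tr_0$ on $[0,1]$ and $r(t)=r_n$ on $[t_n,t_{n+1})$. If the $t_n$ stay bounded, then $J(r_n)\to0$, so $r_n\to0$ by (3.4). In that case we set $r(t)=0$ from their limit onwards.

Write $E(t)=\|r(t)\|^2$ and $J(t)=J(r(t))$. Both are at most $1$, the function $E$ is nonincreasing on $[1,\infty)$, and
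$$|\langle r(t),r(x)-r(y)\rangle|\le J(t)\,(|x-y|+1). \tag{3.5}$$

Let $\gamma_0$ be the supremum of the $\gamma'\ge0$ for which $t^{\gamma'}E(t)$ is bounded uniformly over $t\ge1$ and over all prolonged descents. It suffices to show that $(\gamma_0,q)$ is admissible when $\gamma_0<\infty$.

*Choice of a weight.* For $\varepsilon>0$, a descent and $T\ge2$, put
$$w(t)=t^{\gamma_0+\varepsilon}\min\{1,(T/t)^{3\varepsilon}\},\qquad D=\int_1^\infty E(t)w(t)\frac{dt}t.$$
Then $D<\infty$, because $E(t)=O(t^{-\gamma_0+\varepsilon})$. Integrating over $[T/2,T]$ gives $D\ge cT^{\gamma_0+\varepsilon}E(T)$. By the definition of $\gamma_0$, we can choose the descent and $T$ so that $D\ge1/\varepsilon$. Consider the positive semidefinite kernels
$$K_\varepsilon(x,y)=\frac1D\int_1^\infty\langle r(xt),r(yt)\rangle\,w(t)\frac{dt}t,$$
and let $\varepsilon\to0$.

*Homogeneity.* For fixed $\theta$ we have $w(t/\theta)=\theta^{-\gamma_0}w(t)(1+O(\varepsilon))$, uniformly in $t$. Changing the lower limit of integration from $1$ to $\theta$ changes $K_\varepsilon$ by $O(1/D)$. A change of variables therefore gives $K_\varepsilon(\theta,\theta)\to\theta^{-\gamma_0}$. By Cauchy–Schwarz, the $K_\varepsilon$ are then pointwise bounded, and
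$$K_\varepsilon(\theta x,\theta y)-\theta^{-\gamma_0}K_\varepsilon(x,y)\to0.$$

*The Lipschitz bound.* We have $-2\varepsilon\le tw'/w\le\gamma_0+\varepsilon$ and $t_{n+1}\le2t_n$. So (3.3) and summation by parts give
$$\int_1^\infty Jw\,dt\le\frac{4^\varepsilon}q\sum_n\big(\|r_n\|^2-\|r_{n+1}\|^2\big)w(t_{n+1})\le\frac{4^\varepsilon}q\big(1+(\gamma_0+\varepsilon)D\big).$$
For every $L>1$,
$$\int_1^\infty Jw\,\frac{dt}t\le\int_1^Lw\,dt+\frac1L\int_1^\infty Jw\,dt,$$
so the left-hand side is $o(D)$. By (3.5), for all $x,y\ge0$,
$$|K_\varepsilon(x,1)-K_\varepsilon(y,1)|\le\frac{\gamma_0}q|x-y|+o(1).$$
Since $K_\varepsilon(0,1)=0$ and $K_\varepsilon(1,1)=1$, we get $\gamma_0\ge q>0$. Any pointwise cluster point of the $K_\varepsilon$ shows that $(\gamma_0,q)$ is admissible. ∎

**Lemma 3.6.** *Let $(\gamma,q)$ be admissible with a $C^2$ kernel $K$. Let $0<s\le1$, and suppose that*
$$\omega:=\frac{q-2+s}{qs}>0.$$
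*There is $c>0$, depending only on $K$ and $\omega$, with the following property. For $0<\mu\le c$ and $0\le\delta\le\mu$, there are an integer $\nu$ with*
$$c\le s\,\nu\,\mu^{(\gamma+2)/(\gamma+1)}\le 1/c,$$
*a set $\mathcal D$ made of $\nu+4$ unit vectors and their opposites, and $r_0\in\operatorname{conv}\mathcal D$ with $\|r_0\|^2\ge c$. Every sequence (3.2) started at $r_0$ satisfies $J(r_n)\ge\mu$ for $n\le\nu$ and, for all $n$,*
$$J(r_{n+1})\ge\max\{\delta,J(r_n)/4\},\qquad\|r_n\|^2\ge c\,\mu^{\frac\gamma{1+\gamma}}\min\{1,J(r_n)/\mu\}^2. \tag{3.6}$$

*Proof.* Let $\eta>0$ be small, depending on $K$ and $\omega$. The constants in $O(\cdot)$ depend only on $K$. Let $R$ be a curve with Gram kernel $\eta K$. For $t\ge1$, put
$$H(t)=\frac{\eta\gamma}{2-s}\,t^{-\gamma-1},\qquad h(t)=sH(t),\qquad F(t)=\eta t^{-\gamma}+\frac{h(t)^2}2.$$
These will be the correlation, the step and the squared norm of the residual at time $t$.

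Since $(2-s)H/q=H-\omega h$, (3.1) becomes
$$|\langle R(t),R(x)-R(y)\rangle|\le\big(H(t)-\omega h(t)\big)|x-y|. \tag{3.7}$$
As $K$ is $C^2$ and homogeneous, we also have $\|R(t)-R(t')\|^2=O(\eta)(t-t')^2$ for $1\le t\le t'\le2t$. Define $T$ by $\eta H(T)=\mu$. For $c$ small enough, $T\ge4$.

*Step 1: the times.* Put $t_0=1$. While $t_n\le T$, define $\tau_n>0$ and $t_{n+1}=t_n+\tau_n$ by
$$\frac{F(t_n)-F(t_n+\tau_n)}{\tau_n}=\frac{2-s}s\,\tau_n+2\delta. \tag{3.8}$$
Write $H_n=H(t_n)$ and $h_n=h(t_n)$, and note that $h_n=O(\eta)$ and $\delta\le\eta H_n$.

The function $F$ is convex. So the left-hand side of (3.8) decreases with $\tau_n$, starting from $-F'(t_n)=(2-s)H_n+O(\eta h_n)>2\delta$. There is thus a unique solution, and $\tau_n=O(h_n)$. Since $F''=O(\eta)$, both sides of (3.8) equal $(2-s)H_n+O(\eta h_n)$.

Put $J_n=\tau_n/s+\delta$, so that the right-hand side of (3.8) is $2J_n-\tau_n$. We obtain
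$$\tau_n=h_n(1+O(\eta)),\qquad J_n=H_n+O(\eta h_n),\qquad H_{n+1}=H_n+O(\eta h_n). \tag{3.9}$$
In particular $h_{n+1}=h_n(1+O(\eta))$.

Put $p_n=J_n/\sqrt{F(t_n)}$. Let $\nu$ be the first index that minimizes $p_n$ among those with $t_n\le T$. Up to a factor $1+O(\eta)$, $p_n$ is proportional to $t_n^{-\gamma/2-1}$. Hence $T/2\le t_\nu\le T$. Each increment $t_{n+1}^{\gamma+2}-t_n^{\gamma+2}$ is of order $\eta s$, which gives the bounds on $\nu$.

*Step 2: the dictionary.* Choose vectors $\xi_0,\dots,\xi_\nu$, orthogonal to the curve $R$, with the tridiagonal Gram matrix given by
$$\|\xi_n\|^2=\frac{h_n^2}2,\qquad2\langle\xi_n,\xi_{n+1}\rangle=\|R(t_n)-R(t_{n+1})\|^2+\frac{h_n^2+h_{n+1}^2}2-\tau_n^2.$$
By (3.9), the off-diagonal entries are $O(\eta h_n^2)$. The matrix is diagonally dominant, so these vectors exist.

Put $r_n=R(t_n)+\xi_n$. Then $\|r_n\|^2=F(t_n)$ and $\|r_n-r_{n+1}\|=\tau_n$. Let $e,e'$ be two further orthonormal vectors, orthogonal to everything so far. Put $p=p_\nu=O(\sqrt\eta)$, which we may assume is at most $1/2$. The set $\mathcal D$ consists of the unit vectors
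$$u_n=\frac{r_n-r_{n+1}}{\tau_n}\ \ (n<\nu),\qquad v_\pm=r_0\pm\sqrt{1-\|r_0\|^2}\,e,\qquad v'_\pm=p\frac{r_\nu}{\|r_\nu\|}\pm\sqrt{1-p^2}\,e',$$
and their opposites. We have $r_0=(v_++v_-)/2$ and $\|r_0\|^2\ge\eta$.

*Step 3: the first $\nu$ iterations.* By (3.8), $\langle r_n,u_n\rangle=J_n$ for $n<\nu$. For $n\le\nu$, (3.7) and (3.9) give
$$0\le\langle r_n,u_{n-1}\rangle=J_{n-1}-\tau_{n-1}=H_n-h_n+O(\eta h_n)\qquad(n\ge1),$$
$$|\langle r_n,u_l\rangle|\le H_n-\omega h_n+O(\eta h_n)\qquad(l\ne n-1,n),$$
$$|\langle r_n,v_\pm\rangle|=|\langle r_n,r_0\rangle|\le H_n-\omega h_n+O(\eta h_n).$$
In the second line, the vectors $\xi$ contribute only for $l=n-2$ and $l=n+1$. The third line uses (3.7) with $x=1$ and $y=0$. For small $\eta$, all these quantities are strictly less than $J_n$.

For $n<\nu$ we also have $|\langle r_n,v'_\pm\rangle|\le p\|r_n\|<p_n\|r_n\|=J_n$. So (3.2) selects $u_n$ and makes the step $s(J_n-\delta)=\tau_n$. It therefore follows the sequence $r_0,\dots,r_\nu$.

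Along this sequence, $J(r_n)=J_n\ge\mu$, $J_{n+1}/J_n=1+O(\eta)$ and $\|r_n\|^2\ge\eta T^{-\gamma}\ge c\mu^{\gamma/(1+\gamma)}$.

*Step 4: the later iterations.* We claim that from time $\nu$ on, the residual has the form $x\,r_\nu/\|r_\nu\|+ye'$ with $x>0$, and that its correlations with $v'_+$ and $v'_-$ are both at least $\delta$. This is true at time $\nu$.

In such a state, the two correlations have mean $px$. By Step 3, the other features have absolute correlation less than $xJ_\nu/\|r_\nu\|=px$. So one of $v'_\pm$ is selected, and $px\le J\le2px$. The correlation of the selected feature stays at least $\delta$. The other one does not decrease, because $\langle v'_+,v'_-\rangle=2p^2-1<0$. The new value of $x$ is at least $x-pJ\ge x/2$.

This proves the claim and the first inequality of (3.6). Finally,
$$\|r_n\|\ge x\ge \frac{J(r_n)}{2p}=\frac{J(r_n)\,\|r_\nu\|}{2J_\nu},$$
and $J_\nu=O(\mu/\eta)$ because $t_\nu\ge T/2$. This gives the second inequality. ∎

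*Proof of Theorem 3.2 (i).* Put $\gamma=\kappa/(1-\kappa)<\gamma_s$. By Lemma 3.4(a), there is $q<2-s$ with $\gamma<\Gamma(q)$. Choose $M>3$ with $(2-s)(1-2/M)\ge q$.

Let $\mathcal D=\{\pm f_k\}$ and $r_n=f-g_n$, and let $\tau_n$ be the length of step $n$. By (2.1), $s(J(r_n)-2\delta)\le\tau_n\le1$. As long as $J(r_n)\ge M\delta$, the index named in (i) has not been reached, and (2.2) implies (3.3).

By (2.2), there is a first index with $J(r_n)<M\delta$. At this index, Lemma 3.5 and (3.4) give
$$\|r_n\|^2\le\min(Ct_n^{-\gamma},M\delta t_n)\le C'\delta^{\gamma/(1+\gamma)}.$$
The loss does not increase afterwards. ∎

*Proof of Theorem 3.2 (ii).* Put $\gamma=\kappa/(1-\kappa)>\gamma_s$ and $\mu=\max(\delta,N^{-1/2})$. By Lemma 3.4(b), Lemma 3.6 applies. Put $a=\|r_0\|^2\in[c,1]$.

*The example.* Complete $r_0/\|r_0\|$ to an orthonormal basis of the span of $\mathcal D$. Map the first basis vector to $\sqrt a\,\mathbf 1_{[0,1/a]}$, and the others to indicators of disjoint unit intervals of the negative half-line. This is an isometry into $\mathcal L^2(\mathbb R)$, and it sends $r_0$ to the density $f=a\mathbf 1_{[0,1/a]}$.

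The $\nu+4$ vectors become features bounded by $1$, which we call the *main features*. They are constant on the support of $f$, so their coefficients $\hat\alpha_k$ have no error.

Add $N$ *noise features* $\sqrt a\,\epsilon_k(ax)\mathbf 1_{[0,1/a]}(x)$, where the $\epsilon_k$ are the Rademacher functions. They are orthonormal, and orthogonal to $f$ and to the main features. For large $N$ we have $m\le N^3$.

The coefficients $\hat\alpha_k$ of the noise features are independent. Each is $\sqrt a$ times an average of $N$ independent signs. Put $\sigma=\frac12\sqrt{a/N}$. The Paley–Zygmund inequality gives $P(|\hat\alpha_k|\ge\sigma)\ge3/16$. By Hoeffding's inequality, with probability at least $1-e^{-N/128}$, at least $N/8$ noise features have $|\hat\alpha_k|\ge\sigma$. We work on this event.

*The two cases.* By orthogonality, the steps on main features follow (3.2). Consider any iterate $g_n$.

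Suppose first that a main feature has already been selected with correlation at most $\sigma/2$. At that moment every noise feature had $|z_k|\le\sigma/2$. So at least $N/8$ of them had a coefficient of modulus at least $\sigma/2$ in the estimate. These moduli never decrease, since each coefficient moves towards $\hat\alpha_k$ without passing it. Hence
$$\|g_n-f\|^2\ge N\sigma^2/32=a/128. \tag{3.10}$$

Otherwise, by Lemma 3.6, the current main residual has $J\ge\max(\delta,\sigma/8)\ge c'\mu$. By (3.6), its squared norm is at least $c''\mu^\kappa$. ∎

*Proof of Theorem 3.2 (iii).* Use the admissible pair $(26/5,2)$. Then $\omega=1/2$ for every $s$, so all the constants above are absolute. For $s\ge s_0:=N^{-2}$ and large $N$ we still have $m\le N^3$, and the proof of (ii) applies.

For $s\le s_0$, build the example from Lemma 3.6 with shrinkage $s_0$, width $0$ and the same $\mu$. Let $r(t)$ be the polygonal path through the residuals of that lemma, parametrized by length from $t=0$. Let $\tilde r(t)$ be the corresponding path of the main residual of the actual algorithm.

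All steps have length at most $s_0$. So almost everywhere $r'=-u$, with $u\in\mathcal D$ and $\langle r,u\rangle\ge J(r)-2s_0$. The same holds for $\tilde r'=-\tilde u$. Therefore
$$\frac12\frac d{dt}\|r-\tilde r\|^2=\langle r,\tilde u-u\rangle+\langle\tilde r,u-\tilde u\rangle\le4s_0.$$

Put $\mu'=\max(\delta,\sigma)$, which lies between $c'\mu$ and $\mu$. Let $i$ be the first index with $J(r_i)\le\mu'/4$, and let $\bar t$ be the corresponding length. An earlier step of length $\tau$ decreases $\|r\|^2$ by at least $\tau\mu'/4$, so $\bar t\le4/\mu'$.

By (3.6), $\|r_i\|\ge J(r_i)\ge\mu'/16$, and $\|r(t)\|^2\ge\|r_i\|^2\ge c''\mu^\kappa$ for $t\le\bar t$. For such $t$, as long as $\tilde r$ is defined,
$$\|r(t)-\tilde r(t)\|\le\sqrt{32s_0/\mu'}=o(\mu').$$
This gives the lower bound for all iterates whose main length is less than $\bar t$.

If the actual path reaches length $\bar t$, it does so during a nonzero step that starts at correlation at most $\mu'/2$, for large $N$. A nonzero step needs correlation greater than $\delta$. So $\mu'=\sigma$, and (3.10) applies from then on. ∎

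*Proof of Corollary 3.3.* Let $0<\gamma<\gamma_s$ and $E_n=\|r_n\|^2$. Lemma 3.5 with $q=2-s$, together with (3.4), gives $J(r_n)\ge cE_n^{1+1/\gamma}$. Hence $E_{n+1}\le E_n-c'E_n^{2+2/\gamma}$. So $E_n^{-1-2/\gamma}$ grows at least linearly, and $E_n\le Cn^{-\gamma/(\gamma+2)}$.

For $\gamma>\gamma_s$, apply Lemmas 3.4(b) and 3.6 with $\delta=0$ and $\mu=c_1(1+sn)^{-(\gamma+1)/(\gamma+2)}$. If $c_1$ is small enough, then $\nu\ge n$, and (3.6) gives $E_n\ge c(1+sn)^{-\gamma/(\gamma+2)}$. The pair $(26/5,2)$ gives the last assertion in the same way. ∎

## 4. Explicit values and bounds for the exponent

### 4.1. The results

For $\gamma>0$, put
$$\Psi(\gamma)=\gamma\min_{x\ge1}\big(x-1+x^{-\gamma-1}\big)=\gamma\Big(\frac{\gamma+2}{\gamma+1}\,\theta-1\Big),\qquad\theta=e^\ell,\quad\ell=\frac{\log(1+\gamma)}{2+\gamma}.$$
The minimum is attained at $x=\theta$. The function $\Psi$ is strictly increasing, because $\ell^2<1/(\gamma+1)$ and
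$$\Psi'(\gamma)=\theta\Big(1-e^{-\ell}-\ell+\frac{1+\ell}{\gamma+1}\Big)\ge\theta\Big(\frac1{\gamma+1}-\frac{\ell^2}2\Big).$$
We shall use the values $\Psi(1.5)=1.228\ldots$, $\Psi(1.9)=1.457\ldots$ and $\Psi(4)=2.276\ldots$

Let $\bar\gamma_s$ be the solution of $\Psi(\gamma)=2-s$. The exponent in the upper bounds of [13, 14] is $\bar\gamma_s/(2(2+\bar\gamma_s))$.

**Theorem 4.1.** *(a) The pair $(26/5,2)$ is admissible with a $C^2$ kernel.*

*(b) For every $s\in(0,1]$, we have $\bar\gamma_s\le\gamma_s\le26/5$.*

*(c) If $s\ge4/5$, then $\gamma_s=\bar\gamma_s$. In particular, $\gamma_1=1.152\ldots$ and $\kappa_1/2=0.267\ldots$*

*(d) If $s\le1/2$, then $\gamma_s>\bar\gamma_s$.*

The bound $\gamma_s\ge\bar\gamma_s$ does not use the positivity of the kernel. Positivity holds automatically for the extremal function when $s$ is near $1$, and becomes a real constraint when $s$ is small. We have no closed form for $\gamma_s$ in the second regime.

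### 4.2. Proof of the theorem

Put $a=\gamma/2$ and $b=a+1$. The symmetric kernels that are homogeneous of degree $-\gamma$ are those of the form
$$K(x,y)=(xy)^{-a}\rho(\log(x/y)),\qquad\rho(u)=e^{au}\varphi(e^u),$$
with $\rho$ even. Evenness is equivalent to
$$\varphi(x)=x^{-\gamma}\varphi(1/x). \tag{4.1}$$
When $\rho$ is continuous and integrable, Bochner's theorem says that $K$ is positive semidefinite if and only if $\hat\rho\ge0$.

*Proof of (a).* Here $a=2.6$ and $b=3.6$. Let $z>0$ solve $(1-e^{-z})/z=a/(a+b)=0.419\ldots$ The left-hand side is decreasing, and equals $0.417\ldots$ at $z=\log8.2$. Hence $e^z<2b+1$. Put $L=z/b$ and
$$\chi(u)=b(a+b)(1-|u|/L)_+,\qquad\rho=\chi*\frac{e^{-b|\cdot|}}{2b}.$$
Both factors have nonnegative Fourier transforms. The function $\rho$ is even and $C^2$, and $b^2\rho-\rho''=\chi$. Direct integration gives
$$\rho(0)=\frac{a+b}b\Big(1-\frac{1-e^{-z}}z\Big)=1,\qquad\rho''(0)=-ab.$$
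For $|u|\ge L$ it gives $\rho(u)=Ae^{-b|u|}$, where
$$A=\frac{(a+b)(\cosh z-1)}{bz}=\frac{a(e^z-1)}{2b}<a.$$
In particular $\varphi(0+)=0$.

We have $\varphi'(e^{-u})=-\psi(u)$, where $\psi=e^{bu}(a\rho+\rho')$. It remains to show that $|\psi|\le a$. Write $\psi'=e^{bu}p$, with $p=\rho''+(a+b)\rho'+ab\rho$. The function $p$ is continuous and vanishes at $0$ and on $[L,\infty)$. Away from $0$ and $\pm L$,
$$(e^{-bu}p)'=-e^{-bu}(\chi'+a\chi).$$

On $(-\infty,0)$ we have $\chi'+a\chi\ge0$, so $p\ge0$ there. On $(0,L)$ the function $\chi'+a\chi$ is decreasing. So $e^{-bu}p$ first decreases and then increases. As it vanishes at both ends, $p\le0$ on $(0,L)$.

Thus $\psi$ increases from $\psi(-\infty)=0$ to $\psi(0)=a$. It then decreases to $\psi(L)=-A>-a$, and stays constant. ∎

*Proof of (b).* The upper bound follows from (a). Let $(\gamma,q)$ be admissible, and put $j=\gamma/q$. By (4.1) and the Lipschitz condition,
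$$1=\varphi(1)\le j(\theta-1)+\theta^{-\gamma}\varphi(1/\theta)\le j\,(\theta-1+\theta^{-\gamma-1}). \tag{4.2}$$
This says that $q\le\Psi(\gamma)$, which gives the lower bound. ∎

*Proof of (c) and (d).* By (b) and Lemma 3.4(a), $\gamma_s=\bar\gamma_s$ if and only if $(\bar\gamma_s,2-s)$ is admissible. Take $\gamma=\bar\gamma_s$ and $j=\gamma/(2-s)$.

Both inequalities in (4.2) must then be equalities. So $\varphi$ must have slope $j$ on $[0,1/\theta]$ and slope $-j$ on $[1,\theta]$. By (4.1), the only candidate is
$$\varphi(x)=\begin{cases}jx,&0\le x\le1/\theta,\\(1+j)x^{-\gamma}-jx^{-\gamma-1},&1/\theta\le x\le1,\\1-j(x-1),&1\le x\le\theta,\\jx^{-\gamma-1},&x\ge\theta.\end{cases}$$
This function is continuous. It is $C^1$ except at $1$, because $\theta^{\gamma+2}=\gamma+1$. On $[1/\theta,1]$ it is concave, since $\gamma\le2j$, and its slope falls from $j$ to $j-\gamma\ge-j$. So $\varphi$ is $j$-Lipschitz, and only positivity is in question.

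In the sense of distributions, with $\delta_0$ the Dirac mass at $0$,
$$b^2\rho-\rho''=js\,\delta_0+(1+j)(\gamma+1)\,e^{a|u|}\mathbf 1_{\{|u|<\ell\}}.$$
We take Fourier transforms and use $1+1/j=\theta(\gamma+2)/(\gamma+1)$. This shows that $\gamma_s=\bar\gamma_s$ if and only if
$$s+2\theta\log(1+\gamma)\,I(z)\ge0\quad\text{for all }z\in\mathbb R,\qquad\text{where }I(z)=\int_0^1e^{\beta v}\cos(zv)\,dv,\quad\beta=a\ell. \tag{4.3}$$

Let $s\ge4/5$. Then $\gamma<1.5$, and $\ell$ is increasing on this range. So $\beta\le0.2$, $\theta\le1.3$ and $\log(1+\gamma)\le0.92$. Using $\sin z/z\ge-0.22$ and $|e^{\beta v}-e^{\beta/2}|\le\beta e^\beta|v-\frac12|$, we get
$$I(z)\ge-0.22\,e^{\beta/2}-\beta e^\beta/4\ge-0.31.$$
The left-hand side of (4.3) is therefore at least $0.8-2\times1.3\times0.92\times0.31>0$. This proves (c).

Let $s\le1/2$. Then $1.9\le\gamma\le4$, so $\log(1+\gamma)\ge1.06$ and $\theta\ge1+\ell\ge1.17$. At $z=3\pi/2$,
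$$I(z)=-\frac{ze^\beta+\beta}{z^2+\beta^2}\le-\frac1z.$$
The left-hand side of (4.3) is at most $0.5-2\times1.17\times1.06/z<0$. This proves (d). ∎
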